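# Learning Shuffle Ideals and Regular Languages with Contrastive Queries under the Best Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive query returns the label of a word together with a nearest word of the opposite label, so its power depends on the distance function. This paper studies what can be learned when the distance function is chosen as favorably as possible.

For shuffle ideals over an alphabet $\Sigma$, there is an exact threshold. Under a suitable distance function, those with at most $|\Sigma|+2$ generators are learnable from polynomially many contrastive queries. Those with $|\Sigma|+3$ generators require exponentially many queries under *every* distance function. For regular languages, the answer depends on the sparser of the target and its complement. If it grows exponentially, one fixed distance function permits learning in polynomial time. If it is infinite but grows polynomially, polynomially many queries suffice, but no distance function permits polynomial time. If it is finite, every distance function requires exponentially many queries.

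## 1 Introduction

Regular languages are efficiently learnable from membership and equivalence queries [1]. An equivalence query demands a great deal of the teacher, and several local substitutes have been proposed. A correction query repairs a word that lies outside the target language [4, 5]. A *contrastive query*, introduced by Mansouri et al. [7], applies to words of either label. The learner submits $w$ and receives its label, along with a word of the opposite label that is nearest to $w$ under a fixed distance function $d$.

Mousawi, San Pietro, and Zilles [8] brought this model to formal languages, with *shuffle ideals* as the test case. A shuffle ideal consists of the words that contain one of finitely many generators as a scattered subword. They showed that three generators already force exponentially many membership queries. With contrastive queries under a shortlex distance, they learned all shuffle ideals whose generator lengths differ by at most a constant. They also showed that the edit distance and the length-compatible distances fail on shuffle ideals with at most two generators, because the learner cannot know when to stop. They proposed extending their strategies toward the Boolean combinations of shuffle ideals, which are the piecewise testable languages [9].

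These results concern particular kinds of distance functions. They leave open whether a better choice would let contrastive queries replace equivalence queries, for all shuffle ideals or even for all regular languages. We settle this question.

Our main result is that *some distance function makes the shuffle ideals with at most $m$ generators learnable from polynomially many contrastive queries if and only if $m\le|\Sigma|+2$.* Above the threshold, targets of size $n$ require $2^{\Omega(n)}$ queries. This holds even for randomized learners that know $n$ and all generators but one. For such learners, trying all words of length at most $n$ is therefore optimal up to the constant in the exponent.

Both sides of the threshold have the same explanation. To search a large set for an unknown positive word, the learner must query a *negative* word whose neighborhood is tailored to the generators it already knows. It takes $|\Sigma|$ generators to make the set of negative words finite. After one further generator, there are still enough negative words to provide every neighborhood that may be needed. After two, there are not, and a third can stay hidden.

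A second part of the paper carries this explanation over to regular languages with $s$ states. The worst-case costs under the best distance function are as follows.

| The sparser of $L$ and $\overline L$ is | Queries | Time |
|---|---|---|
| of exponential growth | polynomial | polynomial |
| infinite, of polynomial growth | polynomial | $2^{\Omega(s)}$ |
| finite | $2^{\Omega(s)}$ | $2^{\Omega(s)}$ |

The lower bounds already hold for piecewise testable languages. The distance functions in our positive results are artificial. Their purpose is to locate the limits of the model.

Earlier work on shuffle ideals concerned learning from random examples [3]. For contrastive queries, Mansouri et al. [7] give a general lower bound in terms of the mistake bound of self-directed learning [6]. For shuffle ideals with $m$ generators, that mistake bound is at most $m$, as one sees by predicting words in order of length. It thus yields only a constant here. Mansouri et al. also observe that an unrestricted oracle can encode the target in its answers. Our positive results use coding in the other direction, from the learner to the oracle. Finally, our lower bound borrows from [8, Theorem 5] the idea of hiding one maximal word behind two unary generators, and it ends with an adversary argument in the style of Angluin [2].

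## 2 Preliminaries

Let $\Sigma$ be a fixed, totally ordered alphabet of size $q\ge2$, and let $a,b\in\Sigma$ be distinct. We write $\varepsilon$ for the empty word, $|w|_\sigma$ for the number of occurrences of $\sigma$ in $w$, and $\overline L$ for $\Sigma^*\setminus L$. A *run* is a maximal factor consisting of copies of one letter. A word with exactly one run is *unary*.

### 2.1 Shuffle Ideals

We write $u\sqsubseteq w$ if $u$ is a scattered subword of $w$. This holds exactly when the *leftmost embedding*, which matches each letter of $u$ as early as possible, succeeds. For a finite set $U\subseteq\Sigma^+$, let
$$SI(U)=\{w\in\Sigma^*\mid u\sqsubseteq w\text{ for some }u\in U\}.$$
We take $U$ to be *reduced*, meaning that its elements, the *generators*, are pairwise incomparable under $\sqsubseteq$. The size of $SI(U)$ is $\|U\|=\sum_{u\in U}|u|$. The class of all $SI(U)$ with $1\le|U|\le m$ is denoted by $\mathcal{SI}_m$.

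### 2.2 Query Learning – Definitions and Preliminary Results

A *distance function* is a map $d:\Sigma^*\times\Sigma^*\to\mathbb R^{\ge0}$ such that each $d(w,\cdot)$ attains a minimum on every non-empty set. As in [8], it need not be a metric. It is known to the learner and does not depend on the target.

Given a target $L$, words in $L$ are *positive* and all others are *negative*. A *contrastive query* $w$ is answered with the label of $w$ and a *response* $w'$ that minimizes $d(w,w')$ among the words of the opposite label. All our targets have words of both labels. Ignoring the response gives a membership query. The learner must halt and output a representation of $L$.

We measure the number of queries against the size of the target alone. The convention of [8] also allows a polynomial in the length of the longest response. That allowance is unsuitable when $d$ is arbitrary, since $d$ could enlarge the budget by favoring enormous responses. Our positive results hold under both conventions. Remark 1 shows that the main lower bound does too, for the edit distance and all length-compatible distances.

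We use two known results.

- **Distilling** [8, Lemma 1]. Given a word $w$ in a shuffle ideal $L$, one can find a generator $u\sqsubseteq w$ of $L$ with $O(|w|^2)$ membership queries.
- **Angluin's algorithm** [1]. A language whose minimal DFA has $s$ states is learnable from membership queries and at most $s$ equivalence queries, each for a DFA with at most $s$ states. The running time is polynomial in $s$ and the length of the longest counterexample.

The distance functions in Theorems 2 and 4 are built as follows.

**Definition 1.** Suppose every word $c$ is assigned a finite chain $K_1(c)\subseteq\dots\subseteq K_r(c)$ of languages, where $r$ may depend on $c$. The *induced distance* has $d(c,c)=0$. For $w\ne c$, the value $d(c,w)$ is the least $i$ with $w\in K_i(c)$, or $r+1$ if there is none. We say that $c$ *probes* each language in its chain.

**Lemma 1.** *Let $c$ probe $K$, and suppose that $c\notin L$ or $c\in K$. Then the query $c$ either provides a word in $K\cap L$ or shows that $K\cap L=\emptyset$.*

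*Proof.* If $c$ is positive, then $c\in K\cap L$. Otherwise the response is positive. If $K=K_i(c)$ meets $L$, the response has distance at most $i$ from $c$ and hence lies in $K$. ∎

## 3 Learning Shuffle Ideals with $|\Sigma|+3$ Generators

We begin with a criterion for lower bounds that hold under all distance functions. The neighborhoods of any one word are nested. The following property prevents nested sets from being useful for many different targets.

**Definition 2.** Let $P$ be a finite set, $h\ge2$, and $k\ge3$. A *rigid family* specifies, for each $\theta\in P^k$, a language $L_\theta$ and $h^k$ distinct words $v_{\theta,\pi}\notin L_\theta$, indexed by $\pi\in\{1,\dots,h\}^k$, subject to one condition. Whenever $\theta,\eta\in P^k$ and $\theta_i\ne\eta_i$, there is a $j\in\{1,\dots,h\}$ such that
$$v_{\theta,\pi}\in L_\eta\quad\text{for all }\pi\text{ with }\pi_i=j.$$

**Lemma 2.** *Consider a rigid family, a number $0<\lambda<1$, and a set $X\subseteq\Sigma^*$ with $|X|<|P|^{(1-\lambda)k}$. For every distance function $d$, there is a $\theta\in P^k$ with the following property. If a possibly randomized learner asks at most $Q$ contrastive queries, all in $X\cup L_\theta$, and identifies each target $L_\theta\cup\{v_{\theta,\pi}\}$ with probability at least $2/3$, then*
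$$Q\ge\frac14\left(\frac h{h-1}\right)^{\lambda k}.$$

*Proof.* For each $w$, order $\Sigma^*$ by $d(w,\cdot)$, breaking ties in shortlex order. Let the oracle return the first word of the opposite label. Denote by $B(w,\theta)$ the largest initial segment of this order that is disjoint from $L_\theta$.

Put $\delta=(1-1/h)^{\lambda k}$. Call $w$ *useful* for $\theta$ if $B(w,\theta)$ contains more than $\delta h^k$ of the words $v_{\theta,\pi}$. We claim that each $w$ is useful for at most $|P|^{\lambda k}$ parameters.

Among the parameters for which $w$ is useful, choose $\theta$ with the smallest initial segment $B(w,\theta)$. Let
$$\Pi=\{\pi\mid v_{\theta,\pi}\in B(w,\theta)\},\qquad J=\bigl\{i\mid\{\pi_i\mid\pi\in\Pi\}\ne\{1,\dots,h\}\bigr\}.$$
Then $\delta h^k<|\Pi|\le(1-1/h)^{|J|}h^k$, so $|J|<\lambda k$. If $w$ is also useful for $\eta$, then $B(w,\theta)\subseteq B(w,\eta)$. Hence $v_{\theta,\pi}\notin L_\eta$ for all $\pi\in\Pi$. By rigidity, $\eta_i=\theta_i$ for all $i\notin J$. This leaves at most $|P|^{|J|}$ choices of $\eta$ and proves the claim.

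Since $|X|\cdot|P|^{\lambda k}<|P|^k$, we can fix a $\theta$ for which no word in $X$ is useful. Compare the answers to a query $w$ for $L_\theta$ and for $L_\theta\cup\{v\}$, where $v=v_{\theta,\pi}$.

- If $w\in L_\theta$, they differ only if $v$ is the response given for $L_\theta$.
- If $w\in X\setminus L_\theta$, they differ only if $v=w$ or $v\in B(w,\theta)$.

Each permitted query therefore separates $L_\theta$ from at most $\delta h^k+1\le2\delta h^k$ targets.

Fix the learner's random choices and answer according to $L_\theta$, for as long as the learner obeys the restrictions on its queries. All but at most $2Q\delta h^k$ targets produce this same interaction, and at most one of those is identified. Averaging over the targets and the random choices gives $2/3\le2Q\delta+h^{-k}$. As $h^{-k}\le1/8$, we obtain $Q\ge1/(4\delta)$. ∎

To apply Lemma 2, we need two generators that together carry more information than a negative word can. The words $v_{\theta,\pi}$ must also be able to test all of that information.

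Let $D=2^{32}$; we do not optimize constants. Consider the integer vectors
$$(x_1,x_2,x_3,x_4,y_1,y_2,y_3)\in\{1,\dots,D\}^4\times\{D+1,\dots,2D\}^3.$$
Their coordinate sums take at most $7D$ values. Let $P$ consist of the vectors with a fixed most frequent sum, so that $|P|\ge D^6/7$.

Call $[t]=a^tb$ a *block*. A *cell* is either $Z=[2D]$ or a *test* $T(t)=[t-1][2D]$, where $1\le t\le2D$. Each vector in $P$ has an *$x$-part* $[x_1][x_2][x_3][x_4]$, a *$y$-part* $[y_1][y_2][y_3]$, and four *patterns*:
$$
\begin{array}{ll}
1:\ T(x_1)\,T(y_2)\,Z,\qquad&2:\ Z\,T(x_2)\,T(y_3),\\
3:\ T(y_1)\,T(x_3)\,Z,&4:\ T(y_1)\,Z\,T(x_4).
\end{array}
$$
Each of the seven coordinates is tested by some pattern. Each pattern contains exactly five letters $b$ and at most $9D$ letters $a$. The four patterns are distinct words.

For $\theta\in P^k$ and $\pi\in\{1,2,3,4\}^k$, define three words.

- $u_\theta$ is the concatenation of the $x$-parts of $\theta_1,\dots,\theta_k$, followed by the block $[0]=b$.
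- $u'_\theta$ is the concatenation of their $y$-parts, followed by $[0]$.
- $v_{\theta,\pi}$ is the concatenation, for $i=1,\dots,k$, of pattern $\pi_i$ of $\theta_i$, padded at the end to contain exactly $9Dk$ letters $a$.

**Lemma 3.** *Let $\theta,\eta\in P^k$. The word $v_{\theta,\pi}$ contains $u_\eta$ or $u'_\eta$ as a scattered subword if and only if, for some $i$, a coordinate tested by pattern $\pi_i$ is smaller in $\eta_i$ than in $\theta_i$.*

*Proof.* Follow the leftmost embedding of either generator. Suppose it enters a cell at the start of a block $[r]$. All blocks contain at most $2D$ letters $a$. So, unless the generator ends first, the embedding advances

- by exactly one block in $Z$;
- by exactly one block in $T(t)$ if $r\ge t$;
- by exactly two blocks in $T(t)$ if $r<t$.

In particular, it enters the next cell at the start of a block.

Say that a test *fails* if its coordinate is smaller in $\eta$ than in $\theta$. Every $x$-coordinate is smaller than every $y$-coordinate. Thus $u_\eta$ advances by two blocks in every test of a $y$-coordinate, whatever its current position.

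Inspection of the four patterns now shows the following. As long as no earlier $x$-test has failed, $u_\eta$ advances by four blocks per pattern, and it reaches each $x$-test at the block of the tested coordinate. If no $x$-test fails, exactly $4k$ blocks are matched, and the padding cannot match the final $b$. Otherwise $u_\eta$ gains one block at the first failing test. It never loses this gain, because it continues to advance by two blocks in each $y$-test and by at least one in every other cell. Thus all $4k+1$ blocks are matched.

Similarly, $u'_\eta$ advances by one block per cell until the first failing $y$-test, and up to that point it reaches each $y$-test at the block of the tested coordinate. At the failing test it gains a block, and afterwards it advances by at least one block per cell. So its $3k+1$ blocks are matched exactly when some $y$-test fails. ∎

**Theorem 1.** *There is a constant $\kappa>0$ such that the following holds for every distance function $d$ and all sufficiently large $n$. Learning the shuffle ideals of size at most $n$ with exactly $q+3$ generators requires at least $2^{\kappa n}$ contrastive queries w.r.t. $d$. This holds even for randomized learners with success probability $2/3$ that are given all generators but one.*

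*Proof.* Define
$$W_\theta=(\Sigma\setminus\{a,b\})\cup\{a^{9Dk+1},\,b^{5k+1},\,u_\theta,\,u'_\theta\},\qquad L_\theta=SI(W_\theta),$$
$$X=\{w\in\{a,b\}^*\mid|w|_a\le9Dk,\ |w|_b\le5k\}.$$
Then $X\cup L_\theta=\Sigma^*$, so the restriction on queries in Lemma 2 is vacuous.

Each $v_{\theta,\pi}$ lies in $X$, and Lemma 3 shows that $v_{\theta,\pi}\notin L_\theta$. If $\theta_i\ne\eta_i$, then some coordinate is smaller in $\eta_i$, because the two vectors have the same sum. Let pattern $j$ test that coordinate. By Lemma 3, $v_{\theta,\pi}\in L_\eta$ whenever $\pi_i=j$. We thus have a rigid family with $h=4$.

Let $N=(9D+5)k$. Every word in $X$ is a prefix of a word in $X$ of length $N$. Therefore
$$|X|\le(N+1)\binom N{5k}\le(N+1)\left(\frac{e(9D+5)}5\right)^{5k}\le(N+1)(5D)^{5k}.$$
On the other hand,
$$|P|^{11/12}\ge D^{11/2}/7=2^{16}D^5/7>2(5D)^5.$$
Hence $|X|<|P|^{11k/12}$ once $2^k\ge N+1$. By Lemma 2 with $\lambda=1/12$, there is a $\theta$ for which the targets $L_\theta\cup\{v_{\theta,\pi}\}$ require $\frac14(4/3)^{k/12}$ queries.

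It remains to describe these targets. Any insertion into $v=v_{\theta,\pi}$ produces a word outside $X$, so
$$L_\theta\cup\{v\}=SI(W_\theta\cup\{v\}).$$
This generator set has $q+3$ elements and size $\Theta(k)$. To see that it is reduced, note that $u_\theta$, $u'_\theta$, and $v$ lie in $X$ and contain both $a$ and $b$. They are thus incomparable with the unary generators. They contain $4k+1$, $3k+1$, and $5k$ letters $b$, respectively, and $v\notin L_\theta$. The only relation left to exclude is $u'_\theta\sqsubseteq u_\theta$. Each of the $3k$ runs of $a$ in $u'_\theta$ would need at least two runs of $a$ in $u_\theta$ to itself, but there are only $4k$.

Taking $k$ as large as the size bound $n$ permits completes the proof. ∎

*Remark 1.* On these targets, negative words have length at most $N$, and all words of length $N+1$ are positive. Suppose $d$ is the edit distance, or is length-compatible in the sense of [8], meaning that a larger difference in length from the query implies a larger distance. Then every response has length at most $N+1$. For these distance functions, Theorem 1 therefore also holds when the length of the longest response counts toward the size.

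## 4 Learning Shuffle Ideals with at Most $|\Sigma|+2$ Generators

We now show that no generator can be spared in Theorem 1. The difficult case is a target with one unary generator for each letter and two further generators. Having found one of those two, say $u$, the learner must search the words that avoid $u$. There are more possibilities for $u$ than negative words to query, so each word has to serve several of them.

Fix a vector $p=(p_\sigma)_{\sigma\in\Sigma}$ of non-negative integers with at least two non-zero entries. Let $N$ be its sum, and let
$$F_p=\{w\mid|w|_\sigma=p_\sigma\text{ for all }\sigma\}.$$
A non-empty word $u$ *fits* if $|u|_\sigma\le p_\sigma$ for all $\sigma$. For such $u$, put
$$A(u)=\{w\in F_p\mid u\not\sqsubseteq w\}.$$
Note that $u\sqsubseteq u'$ implies $A(u)\subseteq A(u')$. The first lemma shows that it suffices to search $A(u)$.

**Lemma 4.** *If $u$ and $v$ fit, $u$ is not unary, and $u\not\sqsubseteq v$, then $v\sqsubseteq w$ for some $w\in A(u)$.*

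*Proof.* Let $\alpha^i$ be the first run of $u$. Extend $v$ to a word in $F_p$ as follows. Put the missing letters other than $\alpha$ at the front, where the leftmost embedding of $u$ skips them. If $|v|_\alpha\ge i$, insert the missing letters $\alpha$ directly after the $i$-th $\alpha$, where they are also skipped. Otherwise append them at the end. In that case no letter other than $\alpha$ follows the $i$-th $\alpha$, so $u$ does not embed. ∎

**Lemma 5.** *One can effectively assign chains to the words of $F_p$ so that:*

1. *every word in $F_p$ probes $F_p$;*
2. *for every fitting $u$, the set $A(u)$ is a union of $O(N^{q+5})$ sets, each of which is a singleton or is probed by one of its own elements.*

*Proof.* A letter $\sigma$ is *spare* for a fitting word $u$ if $|u|_\sigma<p_\sigma$. Call $u$ *simple* if it has at most $q+3$ runs. There are at most $E=(qN+1)^{q+3}$ simple words. A fitting word that is not simple is *loose* if it has at least two spare letters, and *tight* otherwise.

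**Loose words.** For a word $x$, let $\operatorname{next}(x)$ be the lexicographically next rearrangement of its letters. It exists unless $x$ is non-increasing, and in particular whenever $x$ has more than $q$ runs. The map $\operatorname{next}$ is injective. Moreover, $\operatorname{next}(yx)=y\operatorname{next}(x)$ whenever $\operatorname{next}(x)$ exists, because the rearrangements with prefix $y$ are consecutive.

Write a loose word as $u=\alpha^i\,x\,\gamma\,\beta^j$, where $\alpha^i$ and $\beta^j$ are its first and last runs and $\gamma$ is a letter. Then $x$ has at least $q+1$ runs. Given a spare letter $\sigma$, let $y$ list the letters that $u\sigma$ lacks in order to belong to $F_p$, with all copies of $\alpha$ placed last. Define
$$c(u,\sigma)=y\,\alpha^i\operatorname{next}(x)\,\gamma\,\beta^j\,\sigma\in F_p.$$
This word has two properties.

First, $c(u,\sigma)\in A(u)$. In the prefix $y\alpha^i$, no letter other than $\alpha$ comes after an $\alpha$. In the suffix $\beta^j\sigma$, no letter other than $\beta$ comes before a $\beta$. An embedding of $u$ would therefore embed $x\gamma$ in $\operatorname{next}(x)\gamma$. This is impossible, since these are distinct words of equal length.

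Second, $c(u,\sigma)$ determines $yu$. Delete its last letter, and then split off the last run $\beta^j$ and the preceding letter $\gamma$. What remains is $\operatorname{next}(y\alpha^ix)$, which determines $y\alpha^ix$.

Choose two spare letters for each loose $u$, and call the two resulting words $c(u,\sigma)$ its *hosts*. They are distinct, since their last letters differ. By the second property, all loose words hosted by a given $c$ are suffixes of one word of length $N-1$. There are thus at most $N$ of them, and their sets $A(u)$ form a chain. Joining the two hosts of each loose word by an edge yields a graph on $F_p$ of maximum degree at most $N$.

**Simple words.** If $u$ is simple and $|A(u)|\le E(N+1)$, split $A(u)$ into singletons. Process the other simple words one at a time. For each such $u$, *reserve* a word in $A(u)$ that is neither reserved already nor adjacent to a reserved word. This is possible because at most $E(N+1)$ words are excluded. Give the reserved word the chain $A(u)\subseteq F_p$.

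Give every unreserved word the chain of sets $A(u)$ of the loose words it hosts, followed by $F_p$. No two reserved words are adjacent, so every loose word keeps an unreserved host. This proves (1). It also proves (2) for loose and simple words, with at most $E(N+1)$ sets.

**Tight words.** Let $u$ be tight, and choose $\tau\in\Sigma$ so that no other letter is spare. Write
$$u=\tau^{e_0}\gamma_1\tau^{e_1}\cdots\gamma_l\tau^{e_l},\qquad\gamma_j\in\Sigma\setminus\{\tau\}.$$
Let $f_j$ be the word formed by all occurrences of the letter $\gamma_j$ in $\gamma_1\cdots\gamma_j$. Let $g_j$ be formed by all its occurrences in $\gamma_j\cdots\gamma_l$. Put $f_0=g_{l+1}=\varepsilon$, and define
$$u_j=f_j\,\tau^{e_j}\,g_{j+1}\qquad(0\le j\le l).$$
Each $u_j$ is a scattered subword of $u$ with at most three runs, and hence is simple.

Let $w\in F_p$. Let $t_j$ be the position of the $|f_j|$-th occurrence of $\gamma_j$ in $w$, and put $t_0=0$ and $t_{l+1}=N+1$. The leftmost embedding of $f_j$ in $w$ ends at $t_j$. Since $u$ and $w$ contain equally many letters $\gamma_j$, the rightmost embedding of $g_j$ starts at $t_j$. Thus $u_j\sqsubseteq w$ exactly when $t_j<t_{j+1}$ and at least $e_j$ letters $\tau$ lie between these positions. If this holds for all $j$, then $u\sqsubseteq w$. Consequently,
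$$A(u)=A(u_0)\cup\dots\cup A(u_l).$$
This gives (2) with at most $E(N+1)^2=O(N^{q+5})$ sets. ∎

**Theorem 2.** *There is a computable distance function w.r.t. which $\mathcal{SI}_{q+2}$ is learnable from $O(\|U\|^{q+5})$ contrastive queries. The learner is deterministic and knows neither $|U|$ nor $\|U\|$.*

*Proof.* We assign chains and use the induced distance. Let $M_2,M_3,\dots$ be an effective enumeration of the regular languages. Each letter $\sigma$ probes $\sigma^*$, and each $\sigma^j$ with $j\ge2$ probes $M_j$. The empty word probes $\Sigma^*$. Every other word lies in exactly one set $F_p$ and receives its chain from Lemma 5.

Let $L=SI(U)$ be the target. The learner first queries each letter $\sigma$. By Lemma 1, this reveals whether $L$ meets $\sigma^*$.

**Case 1: $L\cap\sigma^*=\emptyset$ for some $\sigma$.** All words $\sigma^j$ are negative, so one query suffices to search any regular language for a positive word. Starting with $W=\emptyset$, the learner searches $\overline{SI(W)}$. If it contains no positive word, then $L=SI(W)$. Otherwise the learner searches $\Sigma^n\setminus SI(W)$ for $n=1,2,\dots$ until it finds one. A shortest word in $L\setminus SI(W)$ is a new generator, so the learner adds it to $W$ and repeats. In total this takes $O(\|U\|)$ queries.

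**Case 2: $L$ meets every $\sigma^*$.** Then $U$ contains a word $\sigma^{p_\sigma+1}$ for every $\sigma$. The learner finds these words by querying successive powers. At most two generators remain. Since $U$ is reduced, they fit $p$ and are not unary. If $p$ has fewer than two non-zero entries, there are none.

Otherwise, one query searches $F_p$. Every fitting word extends to a word in $F_p$, so the learner is done if $F_p\cap L=\emptyset$. If it finds a positive word, it distills that word into a generator $u$. This generator is new, since no word in $F_p$ contains a unary generator.

Finally, the learner searches $A(u)$, using one query for each of the sets in Lemma 5. If none of them contains a positive word, Lemma 4 shows that there is no further generator. Otherwise, distilling a positive word in $A(u)$ yields the last generator. Since $N\le\|U\|$, the claimed bound follows. ∎

Case 1 does not use the bound on $|U|$, so it covers every shuffle ideal with an infinite complement. By [8, Theorem 7], the distance function in Theorem 2 cannot be length-compatible. Combining Theorems 1 and 2, we obtain the threshold.

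**Corollary 1.** *There is a distance function w.r.t. which $\mathcal{SI}_m$ is learnable from polynomially many contrastive queries if and only if $m\le|\Sigma|+2$.*

## 5 Learning Regular Languages

In this section, the size of a target is the number $s$ of states of its minimal DFA. A regular language has either polynomial or exponential growth. Its growth is exponential exactly when some state on an accepting path lies on two cycles that leave it by different letters [10]. These cycles can be chosen of length at most $s$.

Lemma 2 gives the lower bounds directly.

**Theorem 3.** *Let $d$ be any distance function.*

1. *Learning the finite languages, or the cofinite languages, with at most $s$ states requires $2^{\Omega(s)}$ contrastive queries w.r.t. $d$.*
2. *Learning the piecewise testable languages with at most $s$ states whose complement is infinite and of polynomial growth requires either $2^{\Omega(s)}$ contrastive queries or a query of length $2^{\Omega(s)}$.*

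*Proof.* Let $P$ consist of the six two-element subsets of $\{a,b\}^2$. For $\theta\in P^k$, let $L_\theta$ be the complement of the concatenation $\theta_1\cdots\theta_k$. Let $v_{\theta,\pi}$ be formed by taking the $\pi_i$-th element of each $\theta_i$. This is a rigid family with $h=2$, because $\theta_i\ne\eta_i$ implies that some element of $\theta_i$ is missing from $\eta_i$.

Each target $L_\theta\cup\{v_{\theta,\pi}\}$ has $O(k)$ states. Apart from a sink, a DFA need only remember its position, the previous letter, and whether the input agrees with $v_{\theta,\pi}$ so far.

Since $6^{4/5}>4$, Lemma 2 applies with $\lambda=1/5$ and $X=\{a,b\}^{2k}$. It gives a lower bound of $2^{k/5}/4$ for cofinite languages. Exchanging the labels gives the same bound for finite languages.

For (2), remove $a^{2k+1}a^*$ from every $L_\theta$. The family remains rigid, and the targets still have $O(k)$ states. They are piecewise testable, because finite languages and $a^*$ are. Take $X=\{a,b\}^{2k}\cup\{a^j\mid j\le2^k\}$. For large $k$, we still have $|X|<6^{4k/5}$. The same bound therefore applies to every learner whose queries have length at most $2^k$. ∎

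For the matching positive results, the learner has to write its hypothesis into a word whose label it controls. A *frame* is a tuple $(x,f,g,y)$ of words with $|f|=|g|\ge1$. Its *words* are the elements of $x\{f,g\}^*y$. The next lemma, proven in the appendix, provides a single code that can be written in every frame.

**Lemma 6.** *There is a polynomial-time computable map $\operatorname{msg}:\Sigma^*\to\{0,1\}^*$ with the following property. Given a frame, a string $\mu\in\{0,1\}^*$, and $n\in\mathbb N$, one can compute a word $w$ of the frame with $\operatorname{msg}(w)=\mu$ and $|w|>n$. If $f\ne g$, this takes time polynomial in $|xfy|+|\mu|+n$.*

**Theorem 4.** *There is a polynomial-time computable distance function $d^*$, with values in $\{0,1,2\}$, for which the following hold without advance knowledge of $s$.*

1. *The regular languages $L$ for which $L$ and $\overline L$ are infinite are learnable from polynomially many contrastive queries.*
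2. *Those for which $L$ and $\overline L$ have exponential growth are learnable from polynomially many contrastive queries of polynomial length. The running time is polynomial in $s$ and the length of the longest response.*

*Proof.* For $t\ge1$, define the finite sets
$$S_t=\{z\mid t\le|z|<2t\},$$
$$R_t=\{x(f^tg)^{t+1}y\mid|x|,|y|\le t,\ |f|=|g|\le2t,\ f\ne g\}.$$
Fix an encoding in which a binary string describes either the language of a DFA or a set $R_t$, with $t$ in unary. Malformed strings describe $\emptyset$. Let each word $w$ probe just the set $K(w)$ described by $\operatorname{msg}(w)$, and let $d^*$ be the induced distance. Membership in $R_t$ can be decided by trying all values of $|x|$ and $|f|$, so $d^*$ is computable in polynomial time.

**Finding frames.** For each $t$, we build a list $\Phi_t$ of polynomially many frames. For $t\ge s$, it will contain a frame with only positive words and a frame with only negative words.

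Use Lemma 6 with the frame $((a^tb)^{t+1},a,b,\varepsilon)$ to obtain a word $w_t$ that probes $S_t$ in case (1), and $R_t$ in case (2). Query $w_t$. Keep $w_t$, and keep the response if it lies in the probed set.

If $t\ge s$, the probed set contains words of both labels. In case (1), this follows by pumping down a long word of each label. In case (2), each of $L$ and $\overline L$ has two cycles $\ell,\ell'$ as described at the start of this section. Take $f=\ell\ell'$ and $g=\ell'\ell$, and let $x$ and $y$ label shortest paths to and from their common state. So for $t\ge s$, we keep one word of each label.

In case (1), let $\Phi_t$ contain $(x,f,f,y)$ for every factorization $z=xfy$ of a kept word with $f\ne\varepsilon$ and $|xf|\le t$. If $t\ge s$, then $f$ labels a cycle of the target's DFA in one of these factorizations. All words of that frame have the label of $z$.

In case (2), let $\Phi_t$ contain $(x',\ell\ell',\ell'\ell,y')$ for every factorization $z=x'\ell\ell'y'$ of a kept word with $\ell\ell'\ne\ell'\ell$. Kept words have length polynomial in $t$. Each has the form $z=x(f^tg)^{t+1}y$ with $|f|=|g|$ and $f\ne g$. If $t\ge s$, two applications of the pigeonhole principle give $0\le j<j'\le t$ and $0\le i<i'\le t$ such that the prefixes
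$$x(f^tg)^jf^i,\qquad x(f^tg)^jf^{i'},\qquad x(f^tg)^{j'}f^i$$
lead to the same state. They cut two consecutive cycles $\ell,\ell'$ out of $z$. Here $\ell$ is a positive power of $f$, while $\ell'$ is a product of copies of $f$ and at least one $g$. Hence $\ell\ell'\ne\ell'\ell$, and all words of the resulting frame have the label of $z$.

**Searching a regular set.** Suppose we want a word of a given label in the language $K$ of a DFA. For $t=1,2,\dots$, go through $\Phi_t$ and query, from each frame, one word that probes $K$. Stop as soon as the queried word has the label opposite to the desired one. This happens by stage $t=s$. The response then has the desired label, and it lies in $K$ exactly when $K$ contains a word of that label.

**Simulating equivalence queries.** Given a hypothesis $H$, search $H$ for a negative word and $\overline H$ for a positive word. If neither exists, then $H=L$. Otherwise, repeat the searches on $H\cap\Sigma^n$ and $\overline H\cap\Sigma^n$ for $n=0,1,\dots$ to obtain a shortest counterexample. If $H$ has at most $s$ states, this counterexample has length less than $s^2$.

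We can therefore run Angluin's algorithm with polynomially many contrastive queries. In case (2), all frames have polynomial size and satisfy $f\ne g$. By Lemma 6, all queries are then constructed in polynomial time. ∎

The function $d^*$ satisfies the triangle inequality but is not symmetric. Symmetry can be achieved when the learner has a size bound (see the appendix).

**Corollary 2.** *If the learner is given an upper bound on the number of states, Theorem 4 holds w.r.t. an integer-valued metric, with costs polynomial in that bound.*

## 6 Conclusions

No distance function makes contrastive queries an efficient replacement for equivalence queries on all regular languages, on the piecewise testable languages, or even on binary shuffle ideals with five generators. The obstacle is a shortage of words of one label. When words of both labels are plentiful, a single distance function suffices for all regular targets. For shuffle ideals, the shortage becomes decisive at exactly $|\Sigma|+3$ generators.

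Two questions remain. The distance function in Theorem 2 is not symmetric, and we do not know whether the threshold is lower for metrics. Also, the learner in Theorem 2 may ask very long unary queries, and we do not know whether $\mathcal{SI}_{|\Sigma|+2}$ is learnable in polynomial time under some distance function.

## A Proofs Omitted from the Main Body

*Proof of Lemma 6.* Let $\langle\cdot\rangle:\mathbb N^5\to\mathbb N$ be the bijection obtained by iterating Cantor's pairing function. Its value is at least each of its arguments and is polynomially bounded in them. Given $w$, write
$$\lfloor\sqrt{|w|}\rfloor=\langle j,o,h,r,e\rangle.$$

- If $j=0$, let $\operatorname{msg}(w)$ be the $r$-th binary string in shortlex order, counting from $0$.
- If $1\le j\le q$, let $\operatorname{msg}(w)$ have length $r$. For $0\le i<r$, its bit $i$ is $1$ exactly when position $o+ih$ of $w$ exists and carries the $j$-th letter of $\Sigma$.
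- If $j>q$, let $\operatorname{msg}(w)$ be empty.

This map is computable in polynomial time.

To encode $\mu$ in $(x,f,g,y)$, put $h=|f|$. If $f=g$, put $j=o=0$ and let $r$ be the index of $\mu$. Otherwise, choose a position $i_0$ at which $f$ and $g$ differ. Put $o=|x|+i_0$ and $r=|\mu|$, and let $j$ be the index of the letter of $f$ at position $i_0$.

In both cases, put $e=|xy|+(r+1)h+n$ and $M=\langle j,o,h,r,e\rangle$. Since $M\ge e\ge h$, the interval $[M^2,M^2+2M]$ contains a number of the form $|xy|+r'h$. This number is at least $e$, so it exceeds $n$ and satisfies $r'\ge r$. The integer part of its square root is $M$.

Let $w$ consist of $x$, then $r'$ factors from $\{f,g\}$, then $y$. If $f\ne g$, choose the first $r$ factors to spell $\mu$, with $f$ for $1$ and $g$ for $0$. Then $\operatorname{msg}(w)=\mu$. If $f\ne g$, all five arguments, and hence $|w|$, are polynomially bounded as required. ∎

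*Proof of Corollary 2.* Let $K(w)$ be as in the proof of Theorem 4. Put $\hat d(w,w)=0$. For $w\ne w'$ with $|w'|\le|w|$, put
$$\hat d(w,w')=\hat d(w',w)=\begin{cases}2|w|,&\text{if }|w'|<|w|\text{ and }w'\in K(w),\\2|w|+1,&\text{otherwise.}\end{cases}$$
Distinct words have distance at least $2$. For any third word $z$, we thus have
$$\hat d(w,z)+\hat d(z,w')\ge2|w|+2>\hat d(w,w').$$
Hence $\hat d$ is a metric.

If all words in $K(w)$ are shorter than $w$, they are strictly closer to $w$ than any word outside $K(w)\cup\{w\}$. The query $w$ then searches $K(w)$ just as it does under $d^*$.

Given a bound $s'\ge s$, the learner can decide equivalence by searching only the lengths below $(s')^2$. Every set it needs to probe then consists of words of polynomially bounded length. By Lemma 6, it can make each probing query longer than all of these words, at polynomial additional cost. The proof of Theorem 4 now applies unchanged. ∎
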